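\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\AP}{\mathit{AP}}
\newcommand{\Aud}{\mathit{Aud}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\gd}{\mathrm{gd}}
\newcommand{\key}{\mathrm{key}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Int}{\mathbb{Z}}

\title{Independence Results for Global and Local Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we prove lower bounds on definability in the global and local announcement logic (GLAL) of Belardinelli, van Ditmarsch and van der Hoek. We show that, for every coalition $A$ of at least two agents, the global announcement to $A$ is not definable from common knowledge, all local announcements, and the global announcements to all other coalitions. If the local announcements, including those to single agents, are counted together as one further primitive, then $n\geq 2$ agents yield $2^{2^n-n}$ fragments, whose expressivity is ordered exactly by inclusion. Then, we show that GLAL cannot express the semi-private announcement to any non-empty proper coalition. For proper coalitions of at least two agents, we also prove that $k$ consecutive global announcements to one coalition cannot be expressed with fewer than $k$ nested ones, and that simultaneous global announcements to overlapping coalitions, interpreted by intersecting their effects, are not expressible in GLAL. All lower bounds hold already on finite models. Our main tool is a transfer theorem, based on affine permutation groups, which derives inexpressibility from a reachability argument on a small frame.
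\end{abstract}

\section{Introduction}

Global and local announcement logic (GLAL) was introduced by Belardinelli, van Ditmarsch and van der Hoek \cite{BDH} to describe announcements that are addressed to a coalition and whose effect depends on the actual world. The {\em local} announcement $[\theta]^-_A$ informs each agent in $A$ about $\theta$ in the worlds that she considers possible. The {\em global} announcement $[\theta]^+_A$ does so in all worlds reachable through the relations of the agents in $A$.

It is shown in \cite{BDH} that GLAL is strictly more expressive than public announcement logic (PAL) with common knowledge. The witness is an announcement to a single agent, for which the two operators coincide. This leaves open whether the new global operators add anything, and whether a few of the exponentially many operators would suffice. We show that every global operator for two or more agents is needed, and we identify natural updates that lie beyond GLAL. Specifically, let $\Ag$ be a set of $n\geq2$ agents, and let $C$ be common knowledge among all of them. The following hold over all models, as well as over finite models.
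\begin{enumerate}
\item For $|A|\geq2$, every GLAL formula equivalent to $[p]^+_A C\neg q$ contains a global announcement to exactly the coalition $A$ (Theorem~\ref{thm:indep}).
\item For $\emptyset\neq A\neq\Ag$, no GLAL formula says that $C\neg q$ holds after $p$ is announced semi-privately to $A$ (Theorem~\ref{thm:sp}). That semi-private announcements do not embed into GLAL is asserted without proof in \cite[Section~3]{BDH}.
\item For $2\leq|A|<n$, every GLAL formula equivalent to $[p_1]^+_A\cdots[p_k]^+_A C\neg q$ has $k$ nested global announcements (Theorem~\ref{thm:depth}). In particular, the composition law stated in \cite[Section~4]{BDH} fails for these coalitions, and no other law can replace it.
\item For $|A|,|B|\geq2$, GLAL can say that $C\neg q$ holds after simultaneous global announcements of $p$ to $A$ and of $p'$ to $B$ iff the coalitions are disjoint or one of them is $\Ag$ (Theorem~\ref{thm:sim}). Simultaneous announcements are proposed in \cite[Section~8]{BDH} without a semantics. We interpret them by intersecting the two updates.
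\end{enumerate}

Showing that two operators transform models differently does not prove results of this kind. Without common knowledge, for instance, public and semi-private announcements are different updates, yet both can be eliminated from formulas. Moreover, local announcements can mark parts of a model, so that we have to handle formulas that behave as if they had first-order variables. We construct finite models on which all formulas in the weaker language are uniformly first-order definable, while the update under study reveals a connectivity property that is not.

\medskip\noindent{\bf Related Work.} Baltag, Moss and Solecki \cite{BMS} proved that, in the presence of common knowledge, public announcements add expressivity, and private announcements express properties that public ones do not. Relativised common knowledge was separated from PAL in \cite{BEK}, and arrow updates with common knowledge from relativised common knowledge in \cite{Kuijer}. In all these results the weaker logic is invariant under modal bisimulation, which GLAL is not. Comparisons of updates as model transformations, as opposed to comparisons of formulas, go under the name of update expressivity \cite{AUS}. Our transfer theorem turns certain separations of that kind into separations between formulas.

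We borrow several ideas. Cosets in Cayley graphs are used to analyse common knowledge by Canavoi and Otto \cite{CO}, who need groups without short coset cycles. We use the affine symmetric group, which is infinite although its proper parabolic subgroups are finite \cite[Section~8.3]{BB}. Connectivity after boundedly many deletions is the subject of separator logic \cite{Boj,SSV}, and the fact that it becomes first-order on graphs without small balanced separators is exploited in \cite{PSSTV}. Unlike those deletions, a global announcement may remove unboundedly many links. The one substantial result that our lower bounds use without proof is Gaifman's locality theorem \cite{Gaifman}.

\medskip\noindent{\bf Schema of the paper.} Section~\ref{sec:prelim} recalls GLAL and defines its fragments. Section~\ref{sec:transfer} presents the transfer theorem, which we apply to the fragments in Section~\ref{sec:fragments}, and to semi-private, consecutive and simultaneous announcements in Section~\ref{sec:comparison}. Section~\ref{sec:conc} lists open questions. The two longer proofs are given in full in the appendix.

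\section{Fragments of Global and Local Announcement Logic}\label{sec:prelim}

In this section we restate the definitions of \cite{BDH} and introduce the two resources that we measure: the coalitions addressed, and the nesting of global announcements.

\medskip\noindent{\bf Syntax.} We fix an infinite set $\AP$ of atoms and a finite set $\Ag$ of $n\geq2$ agents.

\begin{definition}[GLAL]
For $p\in\AP$ and $A\subseteq\Ag$, formulas are given by
\[
\psi ::= p\mid\neg\psi\mid\psi\land\psi\mid C_A\psi\mid[\psi]^+_A\psi\mid[\psi]^-_A\psi .
\]
\end{definition}

We write $C$ for $C_{\Ag}$, $K_a$ for $C_{\{a\}}$, $M_a$ for $\neg K_a\neg$, and $Kw_a\psi$ for $K_a\psi\lor K_a\neg\psi$. For $|A|\leq1$ the two announcement operators have the same semantics. We regard them as local, and write $[\theta]_a$ if $A=\{a\}$. An {\em audience} is a coalition with at least two members, and $\Aud$ is the set of audiences. Thus, from now on, a global announcement is always made to an audience.

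\begin{definition}[Fragments and global depth]
For $X\subseteq\Aud\cup\{\loc\}$, the fragment $\Lang_X$ has the atoms, the connectives, all operators $C_A$, the global announcements to the audiences in $X$ and, if $\loc\in X$, all local announcements. The {\em global depth} $\gd$ of an atom is $0$. For an audience $A$ we put
\[
\gd([\theta]^+_A\psi)=\max(\gd(\theta),\,1+\gd(\psi)).
\]
For any other formula, $\gd$ is the maximum over its immediate subformulas.
\end{definition}

\noindent{\bf Semantics.} A {\em frame} $\F=\langle W,\{R_a\}_{a\in\Ag}\rangle$ is a set of worlds with one equivalence relation per agent. A {\em model} $\M=\langle\F,V\rangle$ adds an assignment $V:\AP\to2^W$. An {\em $a$-link} is an unordered pair of distinct worlds related by $R_a$. We denote by $R^C_A$ the reflexive and transitive closure of $\bigcup_{a\in A}R_a$, and call its classes {\em $A$-components}.

\begin{definition}[Satisfaction]
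Atoms and connectives are interpreted as usual, and
\[
\begin{array}{lcl}
(\M,w)\models C_A\psi & \text{iff} & (\M,v)\models\psi\text{ for all }v\in R^C_A(w);\\[2pt]
(\M,w)\models[\theta]^\pm_A\psi & \text{iff} & (\M,w)\models\theta\text{ implies }(\M^\pm_{(w,\theta,A)},w)\models\psi.
\end{array}
\]
The {\em refinement} $\M^-_{(w,\theta,A)}$ is obtained by deleting, for every $a\in A$, the $a$-links inside $R_a(w)$ whose ends disagree on $\theta$ in $\M$. The refinement $\M^+_{(w,\theta,A)}$ is defined in the same way, with $R^C_A(w)$ in place of $R_a(w)$.
\end{definition}

Both refinements are models, whether or not $\theta$ holds at $w$. The fragment $\Lang_{\{\Ag\}}$ amounts to PAL with common knowledge \cite[Section~3]{BDH}. The next examples show two ways in which some operators can do the work of others.

\begin{example}\label{ex:small}
Let $\Ag=\{a,b,c\}$, and take two worlds that differ on $p$ and are linked for every agent. Announcing $p$ globally to $\{a,b\}$ and then to $\{b,c\}$ has the same effect as announcing it to $\Ag$. The simulation works because each of the smaller audiences reaches the whole model.
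\end{example}

\begin{example}\label{ex:mark}
Suppose that $M_c r$ holds everywhere and $r$ is false at $w$. After $\neg r$ is announced to $c$ at $w$, formula $K_c\neg r$ holds exactly in the new $c$-class of $w$, and so it names that class. A public announcement of $\neg C_A M_c r$ now separates the $A$-components meeting this class from all other worlds. Hence a local announcement allows us to aim a later one at a region that no formula defined beforehand.
\end{example}

\section{A Transfer Theorem}\label{sec:transfer}

In this section we give a sufficient condition for inexpressibility. The idea is to colour the worlds of a large frame, and to follow the effect of announcements on the colours only.

\begin{definition}[Pattern and part]
Let $Q$ be a finite set of {\em colours}. A {\em pattern} $\Pi=\langle Q,\{\Pi_a\}_{a\in\Ag}\rangle$ is a frame on $Q$. In the {\em initial} pattern $\Pi^0$ all relations are universal. For an audience $D$, a {\em $D$-part} of $\Pi$ consists of $D$, a $D$-component $U$ of $\Pi$, called its {\em carrier}, and the $a$-links of $\Pi$ inside $U$ for each $a\in D$. For parts $E,E'$ of any two patterns on $Q$, we write $E\preceq E'$ if the audience of $E$ is included in that of $E'$ and, for each $a$, every $a$-link of $E$ is an $a$-link of $E'$.
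\end{definition}

We reserve an atom $q$. The next definition lets us choose which parts will reach far in the large frame, and so block simulations like that of Example~\ref{ex:small}.

\begin{definition}[Test]
A {\em test} consists of a finite set $Q$, a colour $u_0\in Q$, an assignment $V_0:\AP\setminus\{q\}\to2^Q$, a {\em target} pattern $\Pi^*$, and a set of parts, called {\em seeds}. We write $E^*$ for the $\Ag$-part of $\Pi^*$ containing $u_0$, and require that $S\not\preceq E^*$ for every seed $S$. A part $E$ is
\begin{itemize}
\item {\em critical} if $E\preceq E^*\preceq E$, that is, it has audience $\Ag$ and the same links as $E^*$;
\item {\em live} if it is not critical, and $E^*\preceq E$ or $S\preceq E$ for some seed $S$;
\item {\em dead} if it is neither critical nor live.
\end{itemize}
\end{definition}

Notice that seeds are live. Also, if $\Pi^*$ is {\em connected}, meaning that it has one $\Ag$-component, then the only pattern with a critical part is $\Pi^*$ itself.

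\begin{definition}[Move]
Let $B$ be an audience. A {\em $B$-move} on $\Pi$ selects a set $T\subseteq Q$ and a (possibly empty) union $U$ of carriers of live $B$-parts of $\Pi$. It deletes, for every $a\in B$, the $a$-links between $U\cap T$ and $U\setminus T$. The move is {\em effective} if it changes $\Pi$.
\end{definition}

Given a frame $\F$ whose set $W$ of worlds is coloured by $Q$, let $W(U)$ be the set of worlds with a colour in $U$. Let $\F(\Pi)$ be the frame that keeps an $a$-link of $\F$ iff the colours of its ends are related by $\Pi_a$. In particular, $\F(\Pi^0)=\F$.

\begin{proposition}\label{prop:frames}
For every test there are a constant $\Delta$, a function $f$, and finite $Q$-coloured frames $\F_N$ with sets of worlds $W_N$, such that the following hold for all $N\geq1$ and all patterns $\Pi$.
\begin{enumerate}
\item[(i)] Every world of $\F_N$ is related to at most $\Delta$ worlds in total. Any world can be mapped to any other world of its colour by a colour-preserving automorphism of $\F_N$.
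\item[(ii)] If $U$ carries a dead $D$-part of $\Pi$, then each $D$-component of $\F_N(\Pi)$ inside $W_N(U)$ has at most $\Delta$ worlds.
\item[(iii)] If $U$ carries a live $D$-part of $\Pi$, then $W_N(U)$ is a single $D$-component of $\F_N(\Pi)$. If at most $m$ of its worlds are removed, all but at most $f(m)$ of the others remain in a single $D$-component.
\item[(iv)] The worlds of colour $u_0$ are spread over at least two $\Ag$-components of $\F_N(\Pi^*)$, each of which contains at least $N$ of them.
\end{enumerate}
\end{proposition}

Intuitively, a world of $\F_N$ is a colour together with a periodic arrangement of tokens in a long corridor of rooms, and following a link permutes the tokens. The corridor has gates, and each part holds the keys to some of them. A dead part finds a gate locked in every period, so its tokens cannot travel. A live part opens all gates. The critical parts open the corridor, but not the vaults beside it.

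For $y\in W_N$, let $\M^y_N$ be the model on $\F_N$ with $V(q)=\{y\}$ and $V(p)=W_N(V_0(p))$ for $p\neq q$. We say that a formula $\phi$ {\em solves} the test if, for all $N$ and all worlds $w,y$ of colour $u_0$,
\[
(\M^y_N,w)\models\phi\quad\text{iff}\quad w\text{ and }y\text{ lie in different $\Ag$-components of }\F_N(\Pi^*).
\]
Any truthful announcements that turn $\F_N$ into $\F_N(\Pi^*)$, followed by $C\neg q$, solve the test. To find such announcements we use an immediate consequence of (iii).
\begin{itemize}
\item[($\dagger$)] Suppose that the $A$-part of $\Pi$ containing $u_0$ is live, and let $p\neq q$ be an atom. Then the global announcement of $p$ to $A$, at a world of colour $u_0$, turns $\F_N(\Pi)$ into $\F_N(\Pi')$, where $\Pi'$ results from the same announcement in $\langle\Pi,V_0\rangle$ at $u_0$.
\end{itemize}

We can now state our main tool.

\begin{theorem}[Transfer]\label{thm:transfer}
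Fix a test, a set $X\subseteq\Aud$, and $k\geq0$. Suppose that no pattern obtained from $\Pi^0$ by at most $k$ moves with audiences in $X$ has a critical part. Then no formula in $\Lang_{X\cup\{\loc\}}$ of global depth at most $k$ solves the test.
\end{theorem}

Theorem~\ref{thm:transfer} places no bound on the number of local announcements, and announced formulas may themselves contain common knowledge and announcements. The proof shows that, whatever marks are made as in Example~\ref{ex:mark}, every model met in evaluating the formula agrees with some $\F_N(\Pi)$, for a reachable $\Pi$, outside a set whose size does not depend on $N$.

\section{GLAL and its Fragments}\label{sec:fragments}

The main result in this section is that none of the global operators is redundant. In all tests below, $V_0$ is empty on the atoms not mentioned.

\begin{theorem}\label{thm:indep}
Let $A$ be an audience. Every GLAL formula that is equivalent to $[p]^+_A C\neg q$ on finite models contains a global announcement to $A$.
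\end{theorem}

\begin{proof}
Let $Q=\{0,1\}$, $u_0=0$ and $V_0(p)=\{0\}$. In $\Pi^*$ the two colours are linked exactly for the agents outside $A$. The only seed is the $A$-part of $\Pi^0$. It has links that $E^*$ lacks, so this is a test. By ($\dagger$), formula $[p]^+_AC\neg q$ solves it.

Let $X=\Aud\setminus\{A\}$. The pattern $\Pi^0$ has no critical part, as its $\Ag$-part has too many links. The audience of any live part includes $A$. Hence an effective $B$-move with $B\in X$ has $B\supsetneq A$, and there is no such move if $A=\Ag$. Otherwise, after such a move some agent $c\in B\setminus A$ has no link. Since $E^*$ has a $c$-link, no pattern from then on has a critical part. So Theorem~\ref{thm:transfer} applies for every $k$.
\end{proof}

The local announcements, taken together, are not redundant either. Here a variation on \cite[Example~2]{BDH} suffices.

\begin{proposition}\label{prop:loc}
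For $a\neq b$, no formula in $\Lang_{\Aud}$ is equivalent to $[p]_aK_bKw_ap$ on finite models.
\end{proposition}

\begin{proof}
For a frame $\Pi$ on $\{0,1\}$, define $\widetilde\Pi$ on $\{0,1\}^2$ as follows: agent $c$ relates $(i,j)$ and $(i',j')$ iff $i\mathrel{\Pi_c}i'$ and either $c\neq a$ or $j=j'$. In both frames let $p$ be true where $i=0$, and all other atoms be false. The first projection maps each $D$-component of $\widetilde\Pi$ onto a $D$-component of $\Pi$. If $D$ is an audience, it contains an agent other than $a$, and so the former component is the full preimage of the latter. Therefore, globally announcing a set in $\Pi$ and its preimage in $\widetilde\Pi$, at corresponding worlds, yields again a pair $\Pi',\widetilde{\Pi'}$.

By induction on $\phi\in\Lang_{\Aud}$, for all $\Pi$ at once, the truth set of $\phi$ in $\widetilde\Pi$ is the preimage of its truth set in $\Pi$. But if all relations of $\Pi$ are universal, then $[p]_aK_bKw_ap$ is true at $0$ and false at $(0,0)$.
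\end{proof}

By Theorem~\ref{thm:indep} and Proposition~\ref{prop:loc}, each element of $X\setminus Y$ provides a formula of $\Lang_X$ that has no equivalent in $\Lang_Y$. This gives the complete order of the fragments.

\begin{corollary}\label{cor:lattice}
For $X,Y\subseteq\Aud\cup\{\loc\}$, the fragment $\Lang_Y$ is at least as expressive as $\Lang_X$ iff $X\subseteq Y$. This holds over all models and over finite models. In particular, the $2^{2^n-n}$ fragments differ pairwise in expressivity.
\end{corollary}

Thus the single step from PAL to GLAL established in \cite{BDH} can be divided into $2^n-n-1$ strict steps, taken in any order. The case $X=\{\Ag\}$, $Y=\emptyset$ is the known separation of PAL from epistemic logic with common knowledge \cite{BMS}. (The equi-expressivity of these logics mentioned in \cite[Section~5]{BDH} holds only without common knowledge. The separation of GLAL from PAL is unaffected, as PAL is invariant under modal bisimulation.)

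\section{Discussion and Comparison}\label{sec:comparison}

In this section we allow all operators of GLAL, and compare them with three further kinds of update considered in \cite{BDH}. In each case we apply Theorem~\ref{thm:transfer} with $X=\Aud$ and a connected target.

\paragraph*{Semi-private announcements}
The semi-private announcement $[\theta]^{sp}_A$ is interpreted like $[\theta]^+_A$, except that the links of the agents in $A$ whose ends disagree on $\theta$ are deleted throughout $R^C_{\Ag}(w)$ \cite[Section~3]{BDH}. It changes nothing for $A=\emptyset$, and it is public for $A=\Ag$. GLAL captures no other case.

\begin{theorem}\label{thm:sp}
Let $\emptyset\neq A\subsetneq\Ag$. No GLAL formula is equivalent to $[p]^{sp}_AC\neg q$ on finite models.
\end{theorem}

\begin{proof}
Take $Q$, $u_0$, $V_0$ and $\Pi^*$ as in the proof of Theorem~\ref{thm:indep}, with no seeds. Then $\Pi^*$ is connected and different from $\Pi^0$. The $\Ag$-part of $\Pi^0$ is live, so $\F_N$ is connected. Hence the announcement turns $\F_N$ into $\F_N(\Pi^*)$, and the formula solves the test. Only $\Ag$-parts can be live, so an effective move deletes all links. Therefore $\Pi^*$ is not reachable by any number of moves.
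\end{proof}

Action model logic with common knowledge expresses semi-private announcements and is invariant under modal bisimulation \cite{BMS}, whereas the models in Proposition~\ref{prop:loc} show that GLAL is not invariant. So we obtain the following.

\begin{corollary}
For $n\geq2$ agents, GLAL and action model logic with common knowledge are incomparable in expressivity.
\end{corollary}

\paragraph*{Consecutive announcements}
Among the validities listed in \cite[Section~4]{BDH} is the composition law
\[
[\phi]^+_A[\phi']^+_A\psi\ \leftrightarrow\ [\phi\land[\phi]^+_A\phi']^+_A\psi .
\]
For $\emptyset\neq A\neq\Ag$ this is not valid. Take worlds $0,1,2$ with universal relations, let $p_i$ be false only at $i$, and choose $a\in A$ and $c\notin A$. Announcing $p_1$ and then $p_2$ at $0$ leaves $a$ with three singleton classes, while announcing $p_1\land p_2$ leaves $1$ and $2$ linked. So $K_cKw_ap_1$ holds after the former update and fails after the latter.

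One might hope to repair the law by means of case distinctions, other audiences, or local announcements. The next result shows that not even one level of nesting can be saved in this way.

\begin{theorem}\label{thm:depth}
Let $A\neq\Ag$ be an audience and $k\geq1$. Every GLAL formula that is equivalent to $[p_1]^+_A\cdots[p_k]^+_AC\neg q$ on finite models has global depth at least $k$.
\end{theorem}

\begin{proof}
Let $Q=\{0,\ldots,k\}$, $u_0=0$ and $V_0(p_i)=Q\setminus\{i\}$. Let $\Pi^*_a$ be the identity for $a\in A$, and universal otherwise. The only seed is the $A$-part with carrier $\{0,k\}$ in which every agent in $A$ has a link. When $p_1,\ldots,p_{i-1}$ have been announced to $A$ in $\Pi^0$ at $0$, for $1\leq i\leq k$, all agents in $A$ relate all of $0,i,\ldots,k$. So the $A$-part containing $0$ is live. By ($\dagger$), the formula solves the test.

Consider a sequence of moves from $\Pi^0$ to $\Pi^*$. The relations of the agents outside $A$ stay universal throughout. An effective move has an audience $B\supseteq A$, and it would split the relation of any agent in $B\setminus A$. Hence all effective moves are $A$-moves. It follows that the agents in $A$ always share one partition of $Q$, whose blocks carry the $A$-parts. A live one contains both $0$ and $k$, so at most one block is split in each move. As the number of blocks grows from $1$ to $k+1$, there are at least $k$ moves. Now apply Theorem~\ref{thm:transfer} with $k-1$.
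\end{proof}

The bound is attained by the formula itself. The restriction to $A\neq\Ag$ is necessary, since for $A=\Ag$ a single announcement of $p_1\land\dots\land p_k$ suffices.

\paragraph*{Simultaneous announcements}
We interpret $([\theta]^+_A\circ[\theta']^+_B)\psi$ at $w$ as follows: if $\theta$ and $\theta'$ hold at $w$, then $\psi$ holds at $w$ once we delete every link that is deleted in $\M^+_{(w,\theta,A)}$ or in $\M^+_{(w,\theta',B)}$. That is, the two refinements are computed in the original model and then intersected. Overlapping coalitions are singled out as the delicate case in \cite[Section~8]{BDH}. They turn out to add expressivity even when only atoms are announced.

\begin{theorem}\label{thm:sim}
Let $A,B$ be audiences. If $A\cap B=\emptyset$ or $\Ag\in\{A,B\}$, then $([p]^+_A\circ[p']^+_B)C\neg q$ is equivalent to a GLAL formula. Otherwise it is not, even on finite models.
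\end{theorem}

\begin{proof}
If $A\cap B=\emptyset$, the formula is equivalent to $[p]^+_A[p']^+_BC\neg q$, because the first update does not change the $B$-components. The same equivalence holds if $B=\Ag$. Indeed, when $p\land p'$ holds at $w$, in both cases the final $\Ag$-component of $w$ consists of the worlds reachable through $p'$-worlds in $\M^+_{(w,p,A)}$. The case $A=\Ag$ is symmetric.

Now suppose that $a\in A\cap B$ and $A,B\neq\Ag$. Let $Q=\{0,1\}^2$ and $u_0=(0,0)$. Let $p$ (resp.\ $p'$) hold where the first (resp.\ second) coordinate is $0$. In $\Pi^*$ an agent observes the first coordinate iff she is in $A$, and the second iff she is in $B$. Each coordinate is unobserved by some agent, so $\Pi^*$ is connected. The seeds are the $A$-part and the $B$-part of $\Pi^0$. They have $a$-links, while $E^*$ has none, so this is a test. By ($\dagger$), applied to each announcement separately, the formula solves it.

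Suppose that some moves lead from $\Pi^0$ to $\Pi^*$. All patterns on the way are connected, so there is no effective $\Ag$-move. Hence each effective move uses a part $E$ with $S\preceq E$ for a seed $S$. This means that $a$ is in its audience, and that the relation of $a$ is universal before the move and has two classes after it. So there is at most one effective move. But $\Pi^*_a$ has four classes, a contradiction.
\end{proof}

\paragraph*{Richer languages}
The proof of Theorem~\ref{thm:transfer} is an inductive translation into first-order logic. Distributed knowledge and the universal modality have first-order clauses, and the hybrid binder only adds a parameter. Hence the lower bounds in Theorems~\ref{thm:indep}, \ref{thm:sp}, \ref{thm:depth} and~\ref{thm:sim} remain true if these operators are added to GLAL, at no cost in global depth.

\section{Conclusions}\label{sec:conc}

We showed that the global announcements to different audiences are independent of each other and of the local announcements. We also showed that GLAL does not capture semi-private announcements to non-empty proper coalitions, nor simultaneous announcements to overlapping proper audiences, and that consecutive announcements to a proper audience cannot be compressed. Given the transfer theorem, each of the lower bounds on global announcements comes down to a short argument about a small frame.

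Two questions remain open. Firstly, we treated the local operators as a single primitive. If $\theta$ is propositional, then $[\theta]^-_A$ is a sequence of announcements to the members of $A$, but we do not know whether $[\theta]^-_A$ is definable from single-agent and global announcements for arbitrary $\theta$. Secondly, the formulas to which we applied the transfer theorem all end in common knowledge. We have not determined the order of the fragments when only individual knowledge is available.

\appendix
\section*{Appendix with Proofs}

\noindent{\bf Proof (Proposition~\ref{prop:frames}).} Fix a test, and notice that it has finitely many parts.

\medskip\noindent{\em Step 1: keys and gates.}
A {\em key} is either an agent $a$, or a pair $(a,T)$ with $T\subseteq Q$. In both cases $a$ is its {\em owner}. For a $D$-part $E$ put
\[
\key(E)=D\cup\{(a,T)\mid E\text{ has an $a$-link between $T$ and }Q\setminus T\}.
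\]
Then $E\preceq E'$ iff $\key(E)\subseteq\key(E')$. The direction from left to right is clear. Conversely, inclusion of the keys gives inclusion of the audiences. If $\{u,v\}$ were an $a$-link of $E$ but not of $E'$, let $T$ consist of $u$ and all colours $a$-linked to $u$ in $E'$. Then $(a,T)$ would belong to $\key(E)\setminus\key(E')$.

A {\em gate} is a set of keys, and $E$ {\em opens} it if it meets $\key(E)$. Let $G(E')$ be the complement of $\key(E')$, so that $E$ opens $G(E')$ iff $E\not\preceq E'$. Let $G_0$ be the set of all keys, and let $G_1,\ldots,G_{\ell-1}$ list the gates $G(E')$ for dead $E'$. We record three facts.
\begin{itemize}
\item A dead part $E$ fails to open one of $G_0,\ldots,G_{\ell-1}$, namely $G(E)$.
\item A live or critical part $E$ opens all of them, since $E\preceq E'$ implies that $E'$ is not dead.
\item A live part $E$ opens $G(E^*)$, while $E^*$ does not. Indeed, if $E\preceq E^*$, then no seed $S$ has $S\preceq E$, so liveness would give $E^*\preceq E$ and make $E$ critical.
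\end{itemize}

\noindent{\em Step 2: the group.}
Take a corridor of rooms $r_i$, for $i\in\Int$, with a copy of $G_{i\bmod\ell}$ between $r_i$ and $r_{i+1}$. Attach to each $r_{j\ell}$ a further room, its {\em vault}, through a copy of $G(E^*)$. Every room, including the vaults, contains a {\em slot} called its {\em centre}. In addition, for each copy of a gate and each key $\kappa$ in it there is a {\em $\kappa$-pair} of new slots, one in each of the two adjoining rooms. Both are {\em owned} by the owner of $\kappa$.

Let $P$ be the finite set of slots in $r_0,\ldots,r_{\ell-1}$ and in the vault of $r_0$, and let $P'\subsetneq P$ consist of those outside the vault. We have $|P'|\geq2$ and $|P|\geq3$. Shifting by $\ell$ rooms identifies the set of all slots with $P\times\Int$. Let $\Gamma$ be the group of all permutations
\[
(x,j)\mapsto(\sigma(x),\,j+\lambda_x),\qquad\text{where }\sigma\in\Sym(P),\ \lambda\in\Int^P,\ \textstyle\sum_x\lambda_x=0 .
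\]
This is the affine symmetric group. We identify $\Sym(P)$ with the elements having $\lambda=0$. The elements with $\sigma$ the identity form a normal subgroup $\Lambda\cong\Int^d$ of finite index, where $d=|P|-1\geq2$. Put $\Gamma_N=\Gamma/N\Lambda$, which is finite, and $\Gamma_\infty=\Gamma$.

For slots $s=(x,i)$ and $s'=(x',i')$ with $x\neq x'$, the {\em swap} $(s\;s')\in\Gamma$ exchanges $(x,i+j)$ and $(x',i'+j)$ for all $j$, and fixes all other slots. It is defined, in particular, for two slots in one room, for the two slots of a pair, and for any centre and any non-central slot. For $g\in\Gamma$ we have $g(s\;s')g^{-1}=(gs\;gs')$. We use two observations about a subgroup $H$ of $\Gamma$.
\begin{itemize}
\item[(a)] If all orbits of $H$ on slots are finite, then $H$ is finite. This is because an element of $\Gamma$ is determined by its values on $P\times\{0\}$.
\item[(b)] Let $P_0\subseteq P$. If $H$ contains $\Sym(P_0)$ and the swap of $(x,0)$ and $(x',1)$ for some distinct $x,x'\in P_0$, then it contains every $\lambda\in\Lambda$ supported on $P_0$. Indeed, the product of this swap with that of $(x,0)$ and $(x',0)$ is $\pm(e_x-e_{x'})$, where the $e_x$ are unit vectors. Its conjugates under $\Sym(P_0)$ generate all such $\lambda$.
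\end{itemize}

\noindent{\em Step 3: the frames.}
For an agent $a$, let $J_a$ be the subgroup generated by
\begin{itemize}
\item the swap of each non-central slot not owned by $a$ with the centre of its room, and
\item the swaps of the pairs whose key is $a$.
\end{itemize}
An orbit of $J_a$ lies within one room or within one pair, so $J_a$ is finite by (a). For $u\in Q$, let $t_{a,u}\in\Gamma$ exchange the two slots of every $(a,T)$-pair with $u\in T$, and fix all other slots. The elements $t_{a,u}$ commute with each other, and their squares are the identity. They also commute with $J_a$, which fixes the slots that they move.

For $N\in\{1,2,\ldots,\infty\}$ let $W_N=Q\times\Gamma_N$, where $(u,g)$ has colour $u$. Reading elements of $\Gamma$ in $\Gamma_N$, define $\F_N$ by
\[
(u,g)\mathrel{R_a}(v,h)\quad\text{iff}\quad J_a\,t_{a,u}\,g=J_a\,t_{a,v}\,h .
\]
This is an equivalence relation, and in $\F_N(\Pi)$ agent $a$ relates $(u,g)$ exactly to the worlds
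\begin{equation}\label{eq:step}
(v,\gamma g)\qquad\text{with } u\mathrel{\Pi_a}v\text{ and }\gamma\in J_a\,t_{a,u}\,t_{a,v}.
\end{equation}
So an $a$-class has at most $|Q||J_a|$ worlds. The maps $(u,g)\mapsto(u,gh)$ are colour-preserving automorphisms of every $\F_N(\Pi)$, and they act transitively on each colour. This proves (i).

\medskip\noindent{\em Step 4: components.}
Let $E$ be a $D$-part of $\Pi$ with carrier $U$. Let $H_E\leq\Gamma$ be generated by all swaps within rooms and the swaps of all $\kappa$-pairs with $\kappa\in\key(E)$. We show that, for $u\in U$,
\begin{equation}\label{eq:comp}
\text{the $D$-component of $(u,g)$ in $\F_N(\Pi)$ is }U\times H_E\,g .
\end{equation}
By (\ref{eq:step}), paths project from $\F_\infty(\Pi)$ to $\F_N(\Pi)$ and lift back. So, using the automorphisms, we may assume that $N=\infty$ and $g=1$. Write $\approx$ for lying in the same $D$-component.

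For $a\in D$ we have $J_a\subseteq H_E$. If $\{u,v\}$ is an $a$-link of $E$, then $t_{a,u}t_{a,v}$ exchanges exactly the $(a,T)$-pairs such that $T$ separates $u$ from $v$, and so it lies in $H_E$. By (\ref{eq:step}), the component is included in $U\times H_E$.

For the converse, put $L_u=\{h\mid(u,1)\approx(u,h)\}$ for $u\in U$. Since right multiplications preserve $\approx$, this is a subgroup. It contains $J_a$ for all $a\in D$. As $|D|\geq2$, for every non-central slot some member of $D$ does not own it. Hence $L_u$ contains all swaps within rooms, as well as the swaps of all pairs whose key is an agent in $D$.

Now let $\{u,v\}$ be an $a$-link of $E$, and $t=t_{a,u}t_{a,v}$. For $h\in L_v$ we have
\[
(u,1)\approx(v,t)\approx(v,ht)\approx(u,tht),
\]
so $tL_vt\subseteq L_u$. Let $\{s,s'\}$ be a pair exchanged by $t$, and let $o$ be the centre of the room of $s$. Since $(s\;o)\in L_v$ and $t$ fixes $o$, we get $(s'\;o)\in L_u$. Therefore
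\[
(s\;s')=(s\;o)(s'\;o)(s\;o)\in L_u .
\]
As $t$ is a product of such swaps, $t\in L_u$, and thus $(u,1)\approx(u,t)\approx(v,1)$. It follows that $(u,h)\approx(v,h)$ for all $h$, and that $L_u=L_v$. The links of $E$ connect $U$, so both statements hold for all $u,v\in U$. The common group $L_u$ then contains all generators of $H_E$, which proves (\ref{eq:comp}).

\medskip\noindent{\em Step 5: the three kinds of parts.}
If $E$ is dead, it fails to open some $G_i$. No generator of $H_E$ moves a slot across a copy of this gate in the corridor, so $H_E$ is finite by (a). With (\ref{eq:comp}), this proves (ii) for $\Delta$ large enough.

If $E$ is live or critical, it opens $G_0,\ldots,G_{\ell-1}$. The swaps within rooms and across $G_0,\ldots,G_{\ell-2}$ give $\Sym(P')\subseteq H_E$, and a swap across $G_{\ell-1}$ has the form required in (b). If $E$ is live, it also opens the vault, so $\Sym(P)\subseteq H_E$. Then $H_E=\Gamma$ by (b), and we obtain the first half of (iii).

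If $E=E^*$, then $H_E$ contains $e_x-e_{x'}$ for distinct $x,x'\in P'$, so its image in $\Gamma_N$ has at least $N$ elements. Moreover, the vault stays closed, so every element of $H_E$ has a permutation $\sigma$ that preserves $P'$. Hence the image is a proper subgroup of $\Gamma_N$. By (\ref{eq:comp}), its right cosets give (iv).

\medskip\noindent{\em Step 6: removing worlds.}
It remains to prove the second half of (iii), and it suffices to do so for one live $D$-part, with carrier $U$. Here ``connected'' refers to the links of the agents in $D$. The set $U\times\Gamma$ is connected, and $\Lambda$ acts on it by right multiplication with finitely many orbits. Choose a basis $\beta_1,\ldots,\beta_d$ of $\Lambda$ and a world $z\in U\times\Gamma$. Then choose a finite connected set $Y\subseteq U\times\Gamma$ that meets every orbit and contains $z,z\beta_1,\ldots,z\beta_d$.

Let $N$ be finite. The group $\Lambda/N\Lambda\cong\Int_N\times\Int_N^{d-1}$ acts freely on $W_N(U)$. Index by this group the translates of the image of $Y$, and call them {\em tiles}. Tiles are connected and cover $W_N(U)$, and each world lies in at most $|Y|$ of them. Two tiles whose indices differ by some $\beta_i$ overlap. A {\em row} consists of the tiles whose index has a given $\Int_N$-coordinate, and a {\em column} of those whose index has a given $\Int_N^{d-1}$-coordinate. The union of any row or column is connected, and each row shares exactly one tile with each column.

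Remove at most $m$ worlds, and put $c=m|Y|$. At most $c$ rows and at most $c$ columns are affected. If $N>c$, some row and some column are unaffected, so all unaffected rows and columns lie in one component. Every world outside this component belongs to one of the at most $c^2$ tiles whose row and column are both affected. So there are at most $c^2|Y|$ such worlds. If $N\leq c$, then $|W_N|$ itself is bounded in terms of $m$. This gives $f(m)$. \qed

\bigskip\noindent{\bf Proof (Theorem~\ref{thm:transfer}).}
We view $\F_N$ as a first-order structure with the relations $R_a$ and a unary predicate for each colour. {\em Definable} means defined by one first-order formula for all $N$ and all values of the parameters. {\em Bounded} means bounded independently of $N$ and of these values.

We use Gaifman's locality theorem in the following form (\cite{Gaifman}, see \cite[Chapter~4]{Libkin}). For every first-order formula $\alpha(\bar x)$ in a relational signature there is an $r$ such that, in any finite structure, two tuples with isomorphic $r$-neighbourhoods agree on $\alpha$. The $r$-neighbourhood of a tuple is the substructure on the elements within distance $r$ of it, with the tuple distinguished. In $\F_N$, distance is measured along links.

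\begin{claim}\label{cl:local}
For every first-order formula $\alpha(x,\bar z)$, every $N$ and every value of $\bar z$, there is a set $T\subseteq Q$ such that the set defined by $\alpha$ differs from $W_N(T)$ in boundedly many worlds.
\end{claim}

Take $r$ for $\alpha$. By (i), boundedly many worlds are within distance $2r+1$ of $\bar z$. For any other world $x$, the $r$-neighbourhood of $(x,\bar z)$ is the disjoint union of those of $x$ and of $\bar z$. By (i) again, its isomorphism type depends only on the colour of $x$. This proves Claim~\ref{cl:local}.

\medskip
Call a pattern {\em $j$-reachable} if it is obtained from $\Pi^0$ by at most $j$ moves with audiences in $X$. For $j\leq k$, all parts of such a pattern are live or dead. A {\em family of level $j$} consists of a tuple $\bar z$ of parameters, starting with $y$, of equivalence relations $R'_a\subseteq R_a$ definable from $\bar z$, and of a number $m$, subject to the following condition.
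\begin{itemize}
\item[($*$)] For every $N$ and every value of $\bar z$ there are a $j$-reachable pattern $\Pi$ and a set $Z$ of at most $m$ worlds, such that the $R'_a$ agree with the relations of $\F_N(\Pi)$ on $W_N\setminus Z$.
\end{itemize}
Each choice of $N$ and $\bar z$ gives a model, with relations $R'_a$ and the assignment of $\M^y_N$. The models $\M^y_N$ themselves form a family of level $0$.

\begin{claim}\label{cl:conn}
In a family of level $j\leq k$, the relation of lying in the same $D$-component is definable for every coalition $D$. Moreover, let $D$ be an audience and $\Pi$ as in $(*)$. Then each $D$-component differs in boundedly many worlds from $W_N(U)$, for some union $U$ of carriers of live $D$-parts of $\Pi$.
\end{claim}

The case $|D|\leq1$ is trivial, so let $D$ be an audience. Fix a model of the family, and $\Pi,Z$ as in ($*$). Let $\mathcal G$ be the graph of the links of the agents in $D$ in this model. Then $\mathcal G-Z$ is also obtained by removing $Z$ from the corresponding graph of $\F_N(\Pi)$. So each of its components lies inside $W_N(U)$, for the carrier $U$ of one $D$-part of $\Pi$.

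Put $b=\Delta+m+f(m)$, and call a component of $\mathcal G-Z$ {\em large} if it has more than $b$ worlds. By (ii), there is no large component over a dead part. By (iii), there is at most one over a live part with carrier $U$, and it misses at most $b$ worlds of $W_N(U)$. Hence two worlds outside $Z$ are connected in $\mathcal G-Z$ iff
\begin{itemize}
\item they are joined in $\mathcal G-Z$ by a path of length at most $b$, or
\item both lie in large components, and their colours are in the same $D$-component of $\Pi$.
\end{itemize}
A world lies in a large component iff more than $b$ worlds are within distance $b$ of it in $\mathcal G-Z$. So, given $\Pi$ and variables for the elements of $Z$, connection in $\mathcal G-Z$ is first-order.

A simple path in $\mathcal G$ consists of at most $2m$ edges incident to $Z$ and at most $m+1$ paths in $\mathcal G-Z$. So connection in $\mathcal G$ is first-order in the same data. To eliminate the data, take the disjunction over the finitely many $j$-reachable $\Pi$ and the sizes $0,\ldots,m$ of $Z$, quantify existentially over the elements of $Z$, and require the agreement in ($*$), which is a first-order condition. Some choice passes this check, and every choice that passes it gives the correct answer.

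Finally, a component of $\mathcal G$ is the union of a subset of $Z$ and at most $m\Delta+1$ components of $\mathcal G-Z$. Each of the latter has at most $b$ worlds, or differs in at most $b$ worlds from $W_N(U)$ for the carrier $U$ of a live part. This proves Claim~\ref{cl:conn}.

\begin{claim}\label{cl:truth}
Let $\phi\in\Lang_{X\cup\{\loc\}}$. In every family of level $j$ with $j+\gd(\phi)\leq k$, the truth set of $\phi$ is definable.
\end{claim}

The proof is by induction on $\phi$, for all families at once. The atom $q$ is defined by $x=y$, and the other atoms by colours. Connectives are immediate, and $C_D$ is handled by Claim~\ref{cl:conn}.

Let $\phi=[\theta]^\pm_B\psi$. By the induction hypothesis the truth set of $\theta$ is definable. Add a parameter $z$ for the world where the announcement is made, and consider the refinements at $z$ of the models in the family. Their relations are equivalence relations included in the $R_a$. They are definable from $\bar z,z$, using Claim~\ref{cl:conn} in the global case. We check that they satisfy ($*$).

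If the announcement is local, only links among the at most $\Delta$ worlds related to $z$ are deleted. Adding these worlds to $Z$ and keeping $\Pi$, we see that the refinements form a family of level $j$.

If it is global, then $B\in X$ and $j+1+\gd(\psi)\leq k$. By Claim~\ref{cl:local}, the truth set of $\theta$ agrees with some $W_N(T)$ outside a bounded set. By Claim~\ref{cl:conn}, the $B$-component of $z$ agrees with some $W_N(U)$ outside a bounded set, where $U$ is a union of carriers of live $B$-parts of $\Pi$. Add both bounded sets to $Z$. For $a\in B$, an $a$-link with both ends outside the enlarged set is deleted iff one end has its colour in $U\cap T$ and the other in $U\setminus T$. So, outside that set, the refinement agrees with $\F_N(\Pi')$, where $\Pi'$ results from the $B$-move with $T$ and $U$. Hence the refinements form a family of level $j+1$.

In both cases the induction hypothesis defines the truth set of $\psi$ in the new family by a formula $\psi^\circ(x,\bar z,z)$. If $\theta^\circ(x,\bar z)$ defines that of $\theta$ in the old family, then $\theta^\circ(x,\bar z)\to\psi^\circ(x,\bar z,x)$ defines that of $\phi$. This proves Claim~\ref{cl:truth}.

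\medskip
To conclude, let $\phi\in\Lang_{X\cup\{\loc\}}$ have global depth at most $k$. By Claim~\ref{cl:truth} there is a first-order formula $\phi^\circ(x,y)$ such that, for all $N$, $w$ and $y$,
\[
(\M^y_N,w)\models\phi\quad\text{iff}\quad\F_N\models\phi^\circ(w,y).
\]
Apply Claim~\ref{cl:local} to $\phi^\circ$, now with $w$ as the parameter. We obtain a number $m$ such that, for all $N$ and $w$, the truth value of $\phi^\circ(w,y)$ is the same for all but at most $m$ worlds $y$ of colour $u_0$.

Take $N>m$ and $w$ of colour $u_0$. By (iv), the $\Ag$-component of $w$ in $\F_N(\Pi^*)$ contains a non-exceptional world $y$ of colour $u_0$, and some other $\Ag$-component contains a non-exceptional world $y'$ of colour $u_0$. Then $\phi$ has the same truth value in $(\M^y_N,w)$ and in $(\M^{y'}_N,w)$. Hence $\phi$ does not solve the test. \qed

\end{document}
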